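# An elementary proof of consistency for boosted nonparametric hazards

Claude

*Autonomous unpublished manuscript*

> Lee, Chen and Ishwaran proved that their boosted hazard estimator for time-dependent covariates is consistent under correct specification, and that it obeys an oracle inequality for tree learners. We give a short proof of both guarantees in their finite-sample form. Hoeffding's inequality is the only concentration result used, and no convergence rate for gradient descent is needed. If the early stopping rule is never triggered, the algorithm returns the maximum likelihood estimator. If it is triggered, the asserted bound is so large that every iterate satisfies it. The argument also removes the entropy integral and the alignment parameter from the guarantees.

## 1. Introduction

Hazard models with time-dependent covariates describe how the risk of an event responds to measurements that keep changing, such as a patient's vital signs. Lee, Chen and Ishwaran [10] showed how to fit such models by gradient boosting [6], and their estimator underlies the BoXHED software [11, 14]. Their main theoretical result is a pair of finite-sample guarantees, Propositions 3 and 4 of [10]. The purpose of this paper is to give a simpler proof of that result.

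The original proof follows the plan of Zhang and Yu [15]. Sampling error is controlled by symmetrization and chaining in an Orlicz norm, applied to the risk and again to an empirical $L^1$ norm. Optimization error is controlled by deriving and solving a recurrence for the empirical excess risk. Gurlek, de Véricourt and Lee [7] use a similar scheme for another likelihood.

Other work studies boosting that is run to convergence. Biau and Cadre [3] prove that two standard algorithms minimize a convex risk over the span of the base learners, and Delong et al. [5] treat in-sample convergence for a wider family of tree algorithms. Sandqvist [13] combines [3] with sieve theory to prove consistency, without a rate, for a different, truncated hazard estimator. These results do not give the bounds of [10], for which we know of no proof other than the original.

### 1.1. Survival framework

We work in the counting process setting of Aalen [1], with time scaled to $(0,1]$. A subject has a predictable covariate process $X(t)\in\mathcal X$, a predictable at-risk indicator $Y(t)\in\{0,1\}$, and a failure time $T$. The process $I(T\le t)$ has intensity $\lambda(t,X(t))Y(t)$, and $\Delta=I(T\le1)$ indicates an observed failure. The loss of a candidate log-hazard $F(t,x)$ is

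$$
l(F)=\int_0^1Y(t)e^{F(t,X(t))}\,dt-\Delta F(T,X(T)).
$$

The likelihood risk $R_n(F)$ is the average of $l(F)$ over $n$ i.i.d. subjects, and the population risk is $R(F)=\mathbb E\,l(F)$.

### 1.2. The guarantees do not require a rate for gradient descent

The algorithm of [10] places no limit on the number of steps. It stops only when the gradient vanishes or when the next iterate would reach a cap in the uniform norm. If the cap is never reached, the output minimizes $R_n$ exactly, so there is no optimization error.

If the cap is reached, some iterate lies far from the population minimizer. This distance appears in the exponent of the asserted error bound, and it forces the bound to be of constant order. It is then enough to know that the algorithm has not raised the risk by much. In neither case does the speed of descent matter.

### 1.3. Contributions of the paper

The dichotomy just described replaces the recurrence. Two further observations replace the empirical process theory. First, the probability stated in [10] is positive only when the model dimension is $O(\log^2n)$, and in that range a union bound over one finite net suffices. Second, the required comparison of norms can be read off from a second difference of the risk. The whole proof therefore takes place on a single event.

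We retain three elementary ingredients from [10]: a coercivity inequality, a projection identity, and the Taylor bound for one boosting step. All three are proved again here.

Section 2 describes the estimator. Section 3 states our bound (Proposition 2) and recovers the guarantees of [10] from it (Corollary 1). Section 4 records a further consequence. Proofs are collected in the Appendix.

## 2. The boosted hazard estimator

The assumptions, constants and algorithm in this section come from [10]. We omit some of their subscripts.

### 2.1. The space of log-hazards

Define sub-probability measures $\mu$ and $\mu_n$ on $[0,1]\times\mathcal X$ by

$$
\int f\,d\mu=\mathbb E\int_0^1Y(t)f(t,X(t))\,dt,\qquad
\int f\,d\mu_n=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)f(t,X_i(t))\,dt.
$$

We write $\|\cdot\|_{\mu,q}$ and $\|\cdot\|_{\mu_n,q}$ for their $L^q$ norms, and $\|\cdot\|_\infty$ for the supremum norm. Candidate log-hazards lie in the span $\mathcal F$ of bounded measurable functions $\phi_1,\dots,\phi_d$. Two assumptions hold throughout.

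**Assumption 1.** There are constants with $0<\Lambda_L\le\lambda(t,x)\le\Lambda_U<\infty$ for all $(t,x)$.

**Assumption 2.** The functions $\phi_1,\dots,\phi_d$ are linearly independent in $L^2(\mu)$.

Set

$$
\Lambda=\Lambda_L^{-1}\vee\Lambda_U,\qquad
c=\Lambda_U\max\{0,\log(2\Lambda_U)-1\},
$$

$$
\alpha=2\sup_{0\ne F\in\mathcal F}\frac{\|F\|_\infty}{\|F\|_{\mu,1}},\qquad
\beta=\frac{3/2+c}{1\wedge\Lambda_L}.
$$

Then $\Lambda,\beta\ge1$. By Assumption 2, $\|\cdot\|_{\mu,1}$ is a norm on the finite-dimensional space $\mathcal F$. Hence $2\le\alpha<\infty$ and

$$
\frac2\alpha\|F\|_\infty\le\|F\|_{\mu,1}\le\|F\|_{\mu,2}\qquad(F\in\mathcal F).\tag{1}
$$

The guarantees concern two scenarios:

- **(A)** *Correct specification:* $\log\lambda\in\mathcal F$.
- **(B)** *Closure under exponentiation:* $e^F\in\mathcal F$ for all $F\in\mathcal F$. This holds for the span of all regression trees on a finite grid.

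### 2.2. Properties of the population risk

For bounded measurable $F$, the process $F(t,X(t))$ is predictable. The defining property of an intensity therefore gives $\mathbb E\{\Delta F(T,X(T))\}=\int\lambda F\,d\mu$, so

$$
R(F)=\int(e^F-\lambda F)\,d\mu.
$$

**Proposition 1.** *The risk $R$ has a unique minimizer $F^*$ on $\mathcal F$, and for $F\in\mathcal F$,*

$$
R(F)<3\quad\Longrightarrow\quad\|F\|_\infty<\alpha\beta\ \text{ and }\ R(F)-R(F^*)<2\beta.\tag{2}
$$

*Put $\lambda^*=e^{F^*}$ and $\rho=\|\lambda^*-\lambda\|_{\mu,2}$. Under (A), $\lambda^*=\lambda$. Under either (A) or (B), $\Lambda_L\le\lambda^*\le\Lambda_U$, and every $F\in\mathcal F$ satisfies*

$$
\|e^F-\lambda\|_{\mu,2}^2-\rho^2=\|e^F-\lambda^*\|_{\mu,2}^2
\le2\,\|\lambda^*\vee e^F\|_\infty\{R(F)-R(F^*)\}.\tag{3}
$$

### 2.3. The boosting procedure

When $\|\cdot\|_{\mu_n,2}$ is a norm on $\mathcal F$, the gradient of $R_n$ at $F$ is the unique $g_F\in\mathcal F$ with

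$$
\frac{d}{d\theta}R_n(F+\theta f)\Big|_{\theta=0}=\int g_Ff\,d\mu_n\qquad(f\in\mathcal F).
$$

For degenerate samples, [10] works on a subspace of $\mathcal F$. Such samples do not occur on the event used below.

Fix an alignment $\varepsilon\in(0,1]$. The cap $\Psi=\Psi_n$ and the shrinkage $\nu=\nu_n>0$ satisfy

$$
\Psi e^\Psi=n^{1/4},\qquad\nu^2e^\Psi\le1.\tag{4}
$$

This includes the choice $\nu^2e^\Psi=\log n/(64n^{1/4})$ made in the guarantees of [10].

**Algorithm 1.** Start from $F_0=0$ and put $s_m=\nu/(m+1)$. For $m=0,1,\dots$:

1. If $g_{F_m}=0$, stop with $\hat m=m$.
2. Choose any $u_m\in\mathcal F$ with $\|u_m\|_{\mu_n,2}=1$ and $\int g_{F_m}u_m\,d\mu_n\ge\varepsilon\|g_{F_m}\|_{\mu_n,2}$.
3. If $\|F_m-s_mu_m\|_\infty\ge\Psi$, stop with $\hat m=m$. We then say that *the cap is reached*.
4. Otherwise set $F_{m+1}=F_m-s_mu_m$.

The hazard estimator is $\hat\lambda=e^{F_{\hat m}}$. If the algorithm never stops, then $\hat m=\infty$ and $F_{\hat m}=\lim_mF_m$. Lemma 2 shows that this limit exists on our event. As in [10], let

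$$
\hat\gamma=1\vee\sup_{m\le\hat m}\|F_m-F^*\|_\infty.
$$

## 3. Consistency

### 3.1. Strategy

By (3), it suffices to bound the excess risk $R(F_{\hat m})-R(F^*)$. Lemma 1 supplies an event on which $R_n$ is uniformly close to $R$. Lemma 2 is a deterministic analysis of the algorithm on that event.

Write

$$
L=\log n,\qquad\delta=\frac{\log n}{4n^{1/4}},\qquad
B=\{F\in\mathcal F:\|F\|_\infty\le\Psi\}.
$$

We work under the condition

$$
L\ge64\,\alpha\Lambda.\tag{5}
$$

The proof of Corollary 1 shows that this costs no generality.

Condition (5) gives $L\ge128$, and

$$
L/8\le\Psi\le L/4,\qquad\nu^2\le e^{-\Psi}\le\delta<\frac1{36\alpha^2}.\tag{6}
$$

Indeed, the bounds on $\Psi$ follow from $\Psi+\log\Psi=L/4$, and then $e^{-\Psi}=\Psi n^{-1/4}\le\delta$. With $x=L/4$, we also have $\alpha^2\delta\le x^3e^{-x}/256\le6/256<1/36$.

### 3.2. Bounding the sampling error using a finite net

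**Lemma 1.** *Assume (5). With probability at least $1-2e^{-L^2}$,*

$$
\sup_{F\in B}|R_n(F)-R(F)|\le\delta.\tag{7}
$$

*Moreover, (7) implies*

$$
\|f\|_\infty\le\alpha\|f\|_{\mu_n,2}\qquad(f\in\mathcal F).\tag{8}
$$

The proof of (7) is the standard covering argument, as in Cucker and Smale [4]. The dimension is bounded by the trace argument familiar from a theorem of Grothendieck [12, Theorem 5.2].

### 3.3. Bounding the excess risk using the stopping rule

**Lemma 2.** *Assume (A) or (B), together with (5) and (7). Then $F_{\hat m}$ is well defined, $\|F_m\|_\infty\le\alpha\beta$ for all $m\le\hat m$, and $\hat\gamma\le2\alpha\beta$. If the cap is not reached, $F_{\hat m}$ minimizes $R_n$ over $\mathcal F$. Whether or not it is reached,*

$$
R(F_{\hat m})-R(F^*)<6\beta\,\delta^{1/(\alpha\hat\gamma)}.\tag{9}
$$

Convergence of an infinite run is proved by the classical argument for diminishing step-sizes. See Bertsekas and Tsitsiklis [2] for general results of this kind.

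### 3.4. Formal statements of guarantees

**Proposition 2.** *Assume (A) or (B), and (5). With probability at least $1-2e^{-(\log n)^2}$, we have $\|\hat\lambda\|_\infty\le e^{\alpha\beta}$, $\hat\gamma\le2\alpha\beta$, and*

$$
\|\hat\lambda-\lambda\|_{\mu,2}^2<\rho^2+12\beta\,\|\lambda^*\vee\hat\lambda\|_\infty
\left(\frac{\log n}{4n^{1/4}}\right)^{1/(\alpha\hat\gamma)}.\tag{10}
$$

*In particular, $\|\hat\lambda-\lambda\|_{\mu,2}^2=\rho^2+o_p(1)$, where $\rho=0$ under (A).*

The original statements involve one more quantity. Let $\mathcal F_\varepsilon$ consist of the boosting iterates and the sphere $\{F\in\mathcal F:\|F\|_\infty=1\}$. Let $\mathcal N(v,r,Q)$ be the least number of open $L^2(Q)$-balls of radius $v$ that cover $\{F\in\mathcal F_\varepsilon:\|F\|_\infty<r\}$. The entropy integral of [10] is

$$
J=\sup_{r,Q}\int_0^1\{\log\mathcal N(ur,r,Q)\}^{1/2}\,du,
$$

where $r>0$ and $Q$ ranges over nonzero sub-probability measures.

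**Corollary 1** (Propositions 3 and 4 of [10]). *There is a universal constant $\kappa$, which may be taken to be $64$, with the following property. Let $n\ge55$ and assume (A) or (B). With probability at least*

$$
1-8\exp\left\{-\left(\frac{\log n}{\kappa\alpha\Lambda J}\right)^2\right\},\tag{11}
$$

*we have $\|\hat\lambda\|_\infty\le e^{\alpha\beta}$, $\hat\gamma\le2\alpha\beta$, and the applicable bound below.*

1. *(Consistency.) Under (A),*

$$
\|\hat\lambda-\lambda\|_{\mu,2}^2<13\beta\,
\frac{\sup_{t,x}(\lambda\vee\hat\lambda)^2}{\inf_{t,x}(\lambda\wedge\hat\lambda)}
\left(\frac{\log n}{4n^{1/4}}\right)^{\varepsilon/(\alpha\hat\gamma)}.
$$

2. *(Oracle inequality.) Under (B), $\lambda^*$ is the closest element of $\{e^F:F\in\mathcal F\}$ to $\lambda$ in $L^2(\mu)$, and*

$$
\|\hat\lambda-\lambda\|_{\mu,2}^2<\rho^2+13\beta\,
\frac{\sup_{t,x}(\Lambda_U\vee\hat\lambda)^2}{\inf_{t,x}(\Lambda_L\wedge\hat\lambda)}
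\left(\frac{\log n}{4n^{1/4}}\right)^{\varepsilon/(\alpha\hat\gamma)}.
$$

## 4. Discussion

The proof also identifies the estimator in large samples. In the setting of Lemma 2, (6) and (8) show that every proposed iterate has uniform norm below $\alpha\beta+1$. Once $\Psi_n\ge\alpha\beta+1$, the cap cannot be reached. Algorithm 1 then returns the maximum likelihood estimator over $\mathcal F$ with probability at least $1-2e^{-(\log n)^2}$, so the usual asymptotic theory for convex M-estimators [8] applies to it.

This explains why neither $\varepsilon$ nor $J$ appears explicitly in Proposition 2. The conclusion concerns a fixed space $\mathcal F$ and the stopping rule (4). It does not address the benefits of weak learners in moderate samples, or a number of iterations chosen by cross-validation.

## APPENDIX: PROOFS

### Proof of Proposition 1

For $y\le0$ we have $e^y-\lambda y\ge\Lambda_L|y|$. For $y>0$ we have

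$$
e^y-\lambda y-\Lambda_Ly\ge e^y-2\Lambda_Uy\ge2\Lambda_U\{1-\log(2\Lambda_U)\}\ge-2c.
$$

Integrating and using (1) gives

$$
R(F)\ge\frac{2\Lambda_L}{\alpha}\|F\|_\infty-2c.
$$

Thus $R$ attains its minimum on $\mathcal F$, the minimum is at least $-2c$, and (2) follows from the definition of $\beta$. By Assumption 2, $R$ is strictly convex. Its minimizer is therefore unique and is characterized by

$$
\int(\lambda^*-\lambda)f\,d\mu=0\qquad(f\in\mathcal F).\tag{12}
$$

Under (A), this gives $\lambda^*=\lambda$, so the bounds on $\lambda^*$ and the equality in (3) are immediate.

Under (B), taking $f=e^F-\lambda^*$ in (12) gives the equality in (3). To bound $\lambda^*$, note that $\mathcal F$ contains $(\lambda^*)^k=e^{kF^*}$ for every integer $k\ge0$ and is closed under uniform limits. By the Weierstrass approximation theorem, it contains

$$
h=(\lambda^*-\Lambda_U)_+-(\Lambda_L-\lambda^*)_+.
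$$

Assumption 1 gives $(\lambda^*-\lambda)h\ge h^2$ pointwise. Hence (12) and (1) force $h=0$, which means $\Lambda_L\le\lambda^*\le\Lambda_U$.

Finally, (12) with $f=F-F^*$ gives

$$
R(F)-R(F^*)=\int\{e^F-\lambda^*-\lambda^*(F-F^*)\}\,d\mu.
$$

The inequality in (3) follows by taking $a=\lambda^*$ and $b=e^F$ in the standard bound

$$
b-a-a\log\frac ba=\int_a^b\frac{s-a}{s}\,ds\ge\frac{(b-a)^2}{2(a\vee b)}\qquad(a,b>0).\qquad\square
$$

### Proof of Lemma 1

We first bound the dimension. Take an $L^2(\mu)$-orthonormal basis $\varphi_1,\dots,\varphi_d$ of $\mathcal F$ and put $K=\sum_j\varphi_j^2$. For a fixed point $z$, the function $f=\sum_j\varphi_j(z)\varphi_j$ satisfies $f(z)=\|f\|_{\mu,2}^2=K(z)$. So (1) gives $K(z)\le\alpha^2/4$, and by (5),

$$
d=\int K\,d\mu\le\alpha^2/4\le2^{-14}L^2.
$$

Choose a maximal $(\Psi/n)$-separated subset of $B$ in the uniform norm. It is a $(\Psi/n)$-net of $B$. The open balls of radius $\Psi/(2n)$ about its points are disjoint and lie in $(1+\frac1{2n})B$. Comparing volumes shows that the net has at most $(2n+1)^d\le e^{2dL}\le\exp(2^{-13}L^3)$ points.

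On $B$, the loss $l$ is $2e^\Psi$-Lipschitz in the uniform norm. Moving to a nearest net point therefore changes $R_n-R$ by at most $4e^\Psi\Psi/n=4n^{-3/4}\le\delta/2$.

Hoeffding's inequality [9] states that an average of $n$ i.i.d. variables with values in an interval of length $b$ deviates from its mean by more than $t$ with probability at most $2\exp(-2nt^2/b^2)$. For $F\in B$, the loss lies in $[-\Psi,e^\Psi+\Psi]$, an interval of length at most $2e^\Psi$. By (4) and (6),

$$
\mathbb P\{|R_n(F)-R(F)|>\delta/2\}\le2\exp\left(-\frac{n\delta^2}{8e^{2\Psi}}\right)
=2\exp\left(-\frac{L^2\Psi^2}{128}\right)\le2\exp(-2^{-13}L^4).
$$

A union bound over the net shows that (7) fails with probability at most $2\exp\{-2^{-13}(L^4-L^3)\}$. This is at most $2e^{-L^2}$ because $L\ge128$.

Now assume (7), and let $f\in\mathcal F$ have $\|f\|_\infty=1$, so that $0,\pm f\in B$. The linear part of each risk cancels in a second difference, and $y^2\le e^y+e^{-y}-2\le2y^2$ for $|y|\le1$. Hence

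$$
\begin{aligned}
2\|f\|_{\mu_n,2}^2&\ge R_n(f)+R_n(-f)-2R_n(0)\\
&\ge R(f)+R(-f)-2R(0)-4\delta\\
&\ge\|f\|_{\mu,2}^2-4\delta\ \ge\ 2/\alpha^2,
\end{aligned}
$$

where the last step uses (1) and (6). Homogeneity gives (8). $\square$

### Proof of Lemma 2

The second derivative of $R_n$ at $F$ in direction $f$ is $\int e^Ff^2\,d\mu_n$, so (8) makes $R_n$ strictly convex on $\mathcal F$. All iterates lie in the compact convex set $B$. Taylor's theorem and the choice of $u_m$ give

$$
R_n(F_{m+1})\le R_n(F_m)-\varepsilon s_m\|g_{F_m}\|_{\mu_n,2}+\tfrac12e^\Psi s_m^2\qquad(m<\hat m).\tag{13}
$$

By (4), the last terms sum to at most $\pi^2/12<1$. Since $R_n(0)\le1$, (7) shows that every iterate has $R(F_m)\le2+\delta<3$. Also $R(F^*)\le R(0)\le1$. Thus (2) gives $\|F^*\|_\infty<\alpha\beta$ and, for every iterate,

$$
\|F_m\|_\infty<\alpha\beta,\qquad R(F_m)-R(F^*)<2\beta.\tag{14}
$$

The asserted bounds on $\|F_m\|_\infty$ and $\hat\gamma$ follow, and they persist under limits.

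*Case 1: the cap is reached.* Using (8), $F_0=0$ and $\alpha\ge2$,

$$
\Psi\le\|F_{\hat m}-F^*\|_\infty+\|F^*-F_0\|_\infty+\alpha\nu
\le2\hat\gamma+\alpha\nu\le\alpha\hat\gamma(1+\nu).
$$

By (6), $\delta\ge e^{-\Psi}$ and $\nu<1/12$. Therefore $\delta^{1/(\alpha\hat\gamma)}\ge e^{-13/12}>1/3$, and (9) follows from (14).

*Case 2: the cap is not reached.* If $\hat m<\infty$, the gradient vanishes at $F_{\hat m}$, so $F_{\hat m}$ minimizes $R_n$.

If $\hat m=\infty$, consider the sequence $R_n(F_m)+\frac12e^\Psi\sum_{k\ge m}s_k^2$. It is bounded below, and by (13) it decreases at step $m$ by at least $\varepsilon s_m\|g_{F_m}\|_{\mu_n,2}$. Hence $R_n(F_m)$ converges and $\sum_ms_m\|g_{F_m}\|_{\mu_n,2}<\infty$. Since $\sum_ms_m=\infty$ and $B$ is compact, along some subsequence $g_{F_m}\to0$ and $F_m\to\tilde F\in B$. The gradient is continuous, so $\tilde F$ is the unique minimizer of $R_n$. It follows that $R_n(F_m)\to\min_{\mathcal F}R_n$. Every limit point of the iterates thus equals $\tilde F$, so $F_{\hat m}$ exists and minimizes $R_n$.

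By Proposition 1, (5) and (6), $\|F^*\|_\infty\le\log\Lambda\le L/8\le\Psi$. So (7) applies to both $F_{\hat m}$ and $F^*$, and

$$
R(F_{\hat m})\le R_n(F_{\hat m})+\delta\le R_n(F^*)+\delta\le R(F^*)+2\delta.
$$

This implies (9), because $\delta<1$, $\alpha\hat\gamma\ge1$ and $\beta\ge1$. $\square$

### Proof of Proposition 2

On the event (7) of Lemma 1, apply Lemma 2 and substitute (9) into (3). This gives (10). The last term of (10) is at most $12\beta e^{\alpha\beta}\delta^{1/(2\alpha^2\beta)}$, which tends to zero, and (5) holds for all large $n$. $\square$

### Proof of Corollary 1

We only need the lower bound $J\ge(\log2)^{1/2}$, which holds for every sample. To see it, take $f\in\mathcal F$ with $\|f\|_\infty=1$, a radius $r>1$, and the unit mass $Q$ at a point $z$. Both $f$ and $-f$ must be covered, so $\mathcal N(ur,r,Q)\ge2$ for $u<|f(z)|/r$. Now let $r\downarrow1$ and take the supremum over $z$.

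Take $\kappa=64$. If (11) is not positive, there is no probability claim to prove. If it is positive, then

$$
L>64\,\alpha\Lambda\,(\log2\cdot\log8)^{1/2}>64\,\alpha\Lambda,
$$

so Proposition 2 applies. Its probability $1-2e^{-L^2}$ is at least (11), because $\kappa\alpha\Lambda J\ge1$.

It remains to compare the bounds. We have $\delta^{1/(\alpha\hat\gamma)}\le\delta^{\varepsilon/(\alpha\hat\gamma)}$. Each of the two ratios in the corollary is at least $\|\lambda^*\vee\hat\lambda\|_\infty$, since $\lambda^*=\lambda$ under (A) and $\lambda^*\le\Lambda_U$ under (B). Thus (10) implies both inequalities. The best approximation property of $\lambda^*$ follows from the equality in (3). $\square$

## REFERENCES

[1] O. Aalen. Nonparametric inference for a family of counting processes. *Annals of Statistics*, 6:701–726, 1978.

[2] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

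[3] G. Biau and B. Cadre. Optimization by gradient boosting. In *Advances in Contemporary Statistics and Econometrics*, pages 23–44. Springer, 2021.

[4] F. Cucker and S. Smale. On the mathematical foundations of learning. *Bulletin of the American Mathematical Society*, 39(1):1–49, 2002.

[5] Ł. Delong, M. Lindholm, T. Nazar, and H. Zakrisson. Tree-based transformed gradient boosting. arXiv:2612.19355, 2026.

[6] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29:1189–1232, 2001.

[7] R. Gurlek, F. de Véricourt, and D. K. K. Lee. Boosted generalized normal distributions: integrating machine learning with operations knowledge. arXiv:2407.19092, 2024.

[8] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806, 2011.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

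[10] D. K. K. Lee, N. Chen, and H. Ishwaran. Boosted nonparametric hazards with time-dependent covariates. *Annals of Statistics*, 49(4):2101–2128, 2021. arXiv:1701.07926.

[11] A. Pakbin, X. Wang, B. J. Mortazavi, and D. K. K. Lee. BoXHED2.0: scalable boosting of dynamic survival analysis. *Journal of Statistical Software*, 113(3), 2025.

[12] W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

[13] O. L. Sandqvist. Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605, 2026.

[14] X. Wang, A. Pakbin, B. J. Mortazavi, H. Zhao, and D. K. K. Lee. BoXHED: Boosted eXact Hazard Estimator with Dynamic covariates. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119:9973–9982, 2020.

[15] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33(4):1538–1579, 2005.
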